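\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\setlist[enumerate]{label=\textup{(\roman*)},itemsep=2pt}
\newcommand{\MOT}{\mathsf{MOT}}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\exc}{\mathsf{exc}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Nc}{\mathcal N_c}
\newcommand{\Sc}{\mathcal S_c}
\newcommand{\PK}{\mathfrak P_K}
\newcommand{\bs}{\boldsymbol}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}

\title{Dual Potentials for Polyhedral Multimarginal Transport:\\
Universality and Stability without a Computable Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheryala, Alaya and Bouzebda proved that normalized optimal potentials in
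multimarginal optimal transport are upper stable on compact spaces, at a
Lipschitz rate on finite spaces. We show that no computable rate survives the
passage from finite spaces to polyhedral costs. For every $K\ge3$, we consider
$K$ uniform marginals on $[0,1]$ and costs $\sum_{k<l}w(x_k,x_l)$, where $w$ is
a symmetric maximum of finitely many rational affine functions. For one such
cost, the perturbed potentials approach the optimizer set more slowly than
every computable rate. This happens along a line of polynomial densities and,
with probability tending to one, for empirical marginals. If a cost in the
class has a unique optimizer, a computable rate exists, but it can be slower
than any prescribed one. An elementary example has exact empirical rate
$1/\log n$. Power growth of the dual objective, uniqueness and lower stability
are each undecidable in this class. Finally, the compact convex subsets of
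$\R^m$ that parametrize an optimizer set through rational point evaluations,
up to a rational translation, are exactly the nonempty effectively closed ones.
\end{abstract}

\noindent\textbf{2020 MSC:} 49Q22; 49K40; 90C31; 03D35.

\section{Introduction}

Multimarginal optimal transport (MOT) seeks the cheapest coupling of $K\ge3$
probability measures $\bs\nu=(\nu_1,\dots,\nu_K)$. Its dual maximizes
$J_{\bs\nu}(\bs f)=\sum_k\int f_k\,d\nu_k$ subject to
$\sum_kf_k(x_k)\le c(\bs x)$. Optimal potentials are usually computed from
discretized or sampled marginals, so it matters how far they move when the data
are perturbed.

Cheryala, Alaya and Bouzebda~\cite{CAB} study this question for the set
$\Sc(\bs\nu)$ of normalized mutually $c$-conjugate maximizers. For continuous
costs on compact spaces, they prove that perturbed optimizers approach this
set. They obtain a H\"older rate for Lipschitz costs by assuming power growth
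of the dual objective. On finite spaces, they deduce linear growth from
polyhedrality. Their paper ends by proposing two problems: to find checkable
growth criteria on infinite spaces, and to find conditions for lower stability.

A natural first case keeps the polyhedrality and drops the finiteness. Let
every marginal space be $[0,1]$, let $\bs\lambda=(\lambda,\dots,\lambda)$
consist of Lebesgue measures, and let $\PK$ be the class of costs
\begin{equation}\label{eq:class}
c(\bs x)=\sum_{1\le k<l\le K}w(x_k,x_l),\qquad
w(x,y)=w(y,x)=\max_{1\le i\le r}(a_ix+b_iy+e_i),
\end{equation}
with $r$ finite and rational coefficients. These costs are convex, Lipschitz,
symmetric and pairwise, and each is specified by finitely many integers. The
error bounds of Hoffman and \L ojasiewicz suggest that such data should have
power growth. We show that this fails, and we determine how badly.

\paragraph{Stability without a computable rate.}
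For each $K\ge3$, we construct one cost $c\in\PK$ and a polynomial $\psi$ of
mean zero with the following property. Put
$\bs\mu^t=((1+t\psi)\lambda,\lambda,\dots,\lambda)$. For \emph{every} modulus
$\omega$ that tends to zero computably,
\[
\dist\bigl(\bs g,\Sc(\bs\lambda)\bigr)\ge\omega(t)
\qquad\text{for all small }t>0\text{ and all }\bs g\in\Sc(\bs\mu^t),
\]
in the uniform norm (Theorem~\ref{thm:main}). For empirical marginals with $n$
samples, the distance is at least $\omega(1/n)$ with probability tending to
one, although the transport value converges at rate $n^{-1/2}$. Thus the
qualitative stability theorems of~\cite{CAB} admit no H\"older, logarithmic or
other computable refinement, even with constants that depend on the problem.

\paragraph{Unique optimizers.}
Uniqueness restores the existence of a computable rate, and gives no bound on
it. If $c\in\PK$ and $\Sc(\bs\lambda)$ is a singleton, some computable modulus
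controls joint perturbations of the cost and marginals. Every prescribed
computable modulus fails for some such cost. We also give an example, which
needs no computability theory, with exact rate $1/\log(1/t)$
(Theorem~\ref{thm:unique}).

\paragraph{Undecidability and universality.}
Power growth, uniqueness and lower stability at $\bs\lambda$ are undecidable on
$\PK$. Moreover, none of these properties, and none of their negations, is
computably enumerable (Theorem~\ref{thm:undecidable}). Every sufficient
condition that is verified by a finite computation therefore misses some cases,
which limits the possible answers to both problems in~\cite{CAB}. We also
characterize the convex sets that parametrize $\Sc(\bs\lambda)$ through
finitely many rational point evaluations (Theorem~\ref{thm:universal}). If the
maximum in~\eqref{eq:class} is replaced by a minimum, quadratic growth always
holds (Proposition~\ref{prop:concave}).

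\paragraph{The construction.}
An explicit optimal plan makes the optimal potentials periodic. Different
periods then serve as copies of one unknown function, on which a pairwise cost
can impose finitely many three-term functional inequalities. We choose
self-similar inequalities whose solutions consist of infinitely many tents. The
tent heights are rescaled values of a polynomial at the points $n\in\N^d$, and
one more inequality requires all heights to be nonnegative. The condition
indexed by $n$ acts at a scale that is exponentially small in $|n|$. A
perturbation of size $t$ therefore detects only the conditions with
$|n|=O(\log(1/t))$.

\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} fixes notation. Sections~\ref{sec:cost}
and~\ref{sec:encoding} contain the two parts of the construction.
Section~\ref{sec:rates} treats rates, and Section~\ref{sec:logic} treats
undecidability and universality. Section~\ref{sec:related} discusses earlier
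work, and Section~\ref{sec:conclusion} states what remains open.
Appendix~\ref{sec:appendix} collects auxiliary proofs and cited theorems.

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Notation and setting.}
Fix $K\ge3$ and let $\N=\{0,1,\dots\}$. Tuples of functions carry the norm
$\|\bs f\|=\max_k\|f_k\|_\infty$, with associated distance $\dist$ and excess
$\exc(A,B)=\sup_{\bs f\in A}\dist(\bs f,B)$. The letter $C$ denotes constants
that depend only on $K$ and on the data defining the cost. We abbreviate
``computably enumerable'' to c.e.

Let $c$ be continuous on $[0,1]^K$, with transport value $\MOT_c(\bs\nu)$. A
real-valued family $\bs f$ is \emph{feasible} if
$\sum_kf_k(x_k)\le c(\bs x)$ everywhere. It is \emph{mutually $c$-conjugate} if
\[
f_k(x_k)=\inf_{(x_l)_{l\ne k}}\Bigl\{c(\bs x)-\sum_{l\ne k}f_l(x_l)\Bigr\}
\qquad\text{for all }k\text{ and }x_k.
\]
The class $\Nc$ consists of the mutually conjugate families with $f_k(0)=0$ for
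$k<K$, and $\Sc(\bs\nu)$ is the set of maximizers of $J_{\bs\nu}$ on $\Nc$. We
write
\[
\Sc=\Sc(\bs\lambda),\qquad
\gap(\bs f)=\MOT_c(\bs\lambda)-J_{\bs\lambda}(\bs f).
\]

\noindent\textbf{Known properties.}
Suppose that $c$ is $L_c$-Lipschitz in each coordinate. We use the following
results of~\cite{CAB}.
\begin{enumerate}[label=(F\arabic*)]
\item Every feasible family is dominated by a mutually conjugate family, and a
mutually conjugate family is maximal among bounded Borel feasible families
(Lemma~6 and Proposition~1 there).
\item The class $\Nc$ is compact, its members are $L_c$-Lipschitz, and
$\max_{\Nc}J_{\bs\nu}=\MOT_c(\bs\nu)$. Moreover,
$|\MOT_c(\bs\nu)-\MOT_c(\bs\lambda)|\le L_c\sum_kW_1(\nu_k,\lambda)$, and
$\gap(\bs g)\le2L_c\sum_kW_1(\nu_k,\lambda)$ for $\bs g\in\Sc(\bs\nu)$
(Theorems~5 and~9 and Proposition~5).
\item If $\widetilde c$ is continuous and
\begin{equation}\label{eq:perturb}
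\|\widetilde c-c\|_\infty+\sum_kW_1(\nu_k,\lambda)\le t,
\end{equation}
then every $\bs g\in\mathcal S_{\widetilde c}(\bs\nu)$ is within $C_0t$ of some
$\bs h\in\Nc$ with $\gap(\bs h)\le C_0t$, where $C_0=2L_c+K2^K$ (Theorem~7 and
the proof of Theorem~11).
\end{enumerate}
By (F1) and (F2), a continuous feasible family with zero gap is dominated by a
continuous conjugate family with the same integrals, and hence equals it. Thus
\begin{equation}\label{eq:S}
\Sc=\{\bs f\text{ continuous and feasible}:\ \gap(\bs f)=0,\
f_k(0)=0\text{ for }k<K\}.
\end{equation}
In particular, $\Sc$ is convex.

\medskip
\noindent\textbf{Measures of stability.}
Our upper bounds concern the worst perturbed optimizer, and our lower bounds
concern the best one. Define
\[
E_c(t)=\sup_{(\widetilde c,\bs\nu)\text{ satisfying }\eqref{eq:perturb}}
\exc\bigl(\mathcal S_{\widetilde c}(\bs\nu),\Sc\bigr),\qquad
m_c(\bs\nu)=\min_{\bs g\in\Sc(\bs\nu)}\dist(\bs g,\Sc).
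\]
Theorem~8 of~\cite{CAB} gives $E_c(t)\to0$ as $t\to0$. The cost has \emph{power
growth} if $\gap(\bs f)\ge\kappa\dist(\bs f,\Sc)^p$ on $\Nc$ for some
$\kappa>0$ and $p\ge1$. By (F3), this implies $E_c(t)=O(t^{1/p})$. The cost is
\emph{lower stable} if $\exc(\Sc,\Sc(\bs\nu))\to0$ as $\bs\nu\to\bs\lambda$
weakly.

We use two perturbations. A \emph{direction} is a rational polynomial $\psi$
with $\int_0^1\psi=0$ and $|\psi|\le1$ on $[0,1]$. It defines
$\bs\mu^t=((1+t\psi)\lambda,\lambda,\dots,\lambda)$ for $0<t\le1$, and
$m_c(\bs\mu^t)\le E_c(t)$. The tuple $\widehat{\bs\mu}^n$ consists of the
empirical measures of $K$ independent samples, each made of $n$ independent
uniform points.

\begin{definition}[Effective modulus]
A nondecreasing function $\omega:(0,1]\to[0,\infty)$ is an \emph{effective
modulus} if some algorithm returns, on input $j\in\N$, a rational $t\in(0,1]$
with $\omega(t)\le2^{-j}$.
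\end{definition}

\section{Pairwise costs from functional inequalities}\label{sec:cost}

Let $\mathcal C_0$ be the space of continuous functions on $[0,1]$ that vanish
at both endpoints.

\begin{definition}[Three-term system]
A \emph{three-term system} in the unknown
$\bs u=(u_1,\dots,u_r)\in\mathcal C_0^r$ is a finite list of conditions
\begin{equation}\label{eq:three}
\sum_{k=1}^3\sigma_k\,u_{i_k}(\alpha_k(t))\le b\qquad\text{for all }t\in[0,1].
\end{equation}
Here $\sigma_k\in\{-1,0,1\}$, $b\in\mathbb Q$, and
$\alpha_k:[0,1]\to[0,1]$ is a rational affine map, possibly constant. An
\emph{$\eta$-solution} satisfies these conditions with $b+\eta$ in place of
$b$. An equation counts as two inequalities.
\end{definition}

We write $d(z,Y)$ for the $\ell^1$ distance from a point to a set. If $Y$ is a
rational polytope, linear programming duality expresses $d(\cdot,Y)$ as a
maximum of finitely many rational affine functions. The following elementary
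lemma is proved in Appendix~\ref{sec:appendix}.

\begin{lemma}[Polyhedral comparison]\label{lem:compare}
Let $g,h$ be functions on a rational polytope, obtained from rational affine
functions by finitely many sums, differences, maxima and minima. Suppose that
$h\ge0$, and that $g\le0$ wherever $h=0$. Then one can compute $H\in\N$ such
that $g\le Hh$.
\end{lemma}

\begin{theorem}[Realization of a three-term system]\label{thm:realize}
Given a three-term system with an $L$-Lipschitz solution, and given $L\in\N$,
one can compute a cost $c\in\PK$ for which there is an affine isometric
embedding $\Phi:\mathcal C_0^r\to\mathcal C([0,1])^K$ with the following
properties.
\begin{enumerate}
\item For all $\bs u$, the components of $\Phi(\bs u)$ vanish at $0$ and
$J_{\bs\lambda}(\Phi(\bs u))=\MOT_c(\bs\lambda)$. For each $i$ there are
rationals $z,a$, independent of $\bs u$, such that
$\Phi_1(\bs u)(z)=u_i(1/2)+a$.
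\item If $\bs u$ is $L$-Lipschitz, then $\Phi(\bs u)$ is $C$-Lipschitz. If
$\bs u$ is also an $\eta$-solution, $\eta\ge0$, then $\Phi(\bs u)$ is feasible
for $c+\eta$.
\item If $\bs f\in\Nc$ and $\gap(\bs f)\le\varepsilon\le1$, there is a
$C\sqrt\varepsilon$-solution $\bs u$ with
$\|\bs f-\Phi(\bs u)\|\le C\sqrt\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
Concatenate the unknowns by $u((i-1+t)/r)=u_i(t)$ and replace $L$ by $rL$. We
may thus assume that there is one unknown $u$. We construct the cost on
$[0,R]^K$ for an integer $R$, with uniform marginals. Rescaling the variables
then gives the statement.

\medskip
\noindent\emph{Step 1: placing the inequalities in separate periods.}
Let $F_u$ be the continuous $K$-periodic function on $\R$ given by
\[
F_u(t)=u(t),\quad F_u(1+t)=-u(t)\quad(0\le t\le1),\qquad F_u=0\ \text{ on }[2,K].
\]
It satisfies $\sum_{i=0}^{K-1}F_u(z+i)=0$ for every $z$.
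Condition~\eqref{eq:three} takes the form
\begin{equation}\label{eq:segment}
\sum_{k=1}^KF_u(\gamma_k(t))\le b\qquad(0\le t\le1),
\end{equation}
where $\gamma_k$ is $\alpha_k$, $1+\alpha_k$ or $0$ according as $\sigma_k$ is
$1$, $-1$ or $0$, and $\gamma_k=0$ for $k>3$. We add the
conditions~\eqref{eq:segment} with $b=0$ and
\begin{align}
\gamma(t)&=(i,\dots,i),&&0\le i\le K-1,\label{eq:a}\\
\gamma(t)&=(t,1+t,0,\dots,0),\label{eq:b}\\
\gamma(t)&=(i+t,0,\dots,0),&&2\le i\le K-1.\label{eq:c}
\end{align}
Every $F_u$ satisfies these with equality.

Cut each parameter interval in half and reparametrize. We obtain affine maps
$\gamma^j:[0,1]\to[0,K]^K$ and constants $b_j$, $1\le j\le j_0$, such that the
range of each coordinate has length at most $1/2$. Number the pairs $(j,k)$
from $1$ to $Kj_0$, and add $4Ki$ to the coordinate $\gamma_k^j$ that has
number $i$. By periodicity, this does not change~\eqref{eq:segment}. Put
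$R=4K(Kj_0+1)$. The ranges $I_{jk}$ of the shifted coordinates lie in $[0,R]$,
and any two of them are at distance at least $3K$ in $\R/R\mathbb Z$.

For $j\ge1$, let $\Gamma_j$ be the union of the images of $\gamma^j([0,1])$
under all permutations of the coordinates. Let $\Gamma_0$ consist of the points
of $[0,R]^K$ whose coordinates are, modulo $R$ and in some order,
$z,z+1,\dots,z+K-1$ for some $z$. Set $b_0=0$. Each $\Gamma_j$ is a finite
union of rational segments, possibly reduced to points. If $u$ is an
$\eta$-solution, then $\sum_kF_u(x_k)\le b_j+\eta$ on $\Gamma_j$ for every
$j\ge0$. If $u$ is also $L$-Lipschitz, it follows that
\begin{equation}\label{eq:envelope}
\sum_kF_u(x_k)\le\eta+c_0(\bs x),\qquad
c_0(\bs x):=\min_{j\ge0}\{b_j+L\,d(\bs x,\Gamma_j)\}.
\end{equation}

\medskip
\noindent\emph{Step 2: the sets $\Gamma_j$ are detected by pairs.}
In $[0,R]^2$, consider the \emph{short} segments
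\[
\{x-y=\pm i\},\qquad\{x-y=\pm(R-i)\}\qquad(1\le i\le K-1),
\]
and the \emph{long} segments
$\{(\gamma_k^j(t),\gamma_l^j(t)):0\le t\le1\}$, $k\ne l$. The names refer to
the distance between $x$ and $y$ in $\R/R\mathbb Z$. All these segments are
pairwise disjoint. Their union $G$ is symmetric, and we claim that
\begin{equation}\label{eq:clique}
\bs x\in\bigcup_{j\ge0}\Gamma_j
\quad\Longleftrightarrow\quad(x_k,x_l)\in G\ \text{ for all }k<l.
\end{equation}
The forward implication is immediate. Conversely, suppose first that all pairs
are short. Lift the coordinates to real numbers within $K-1$ of $x_1$. Since
$2(K-1)<R/2$, the distances between the lifts belong to $\{1,\dots,K-1\}$. The
$K$ lifts are therefore consecutive, and $\bs x\in\Gamma_0$.

Suppose next that some pair is long and comes from $\gamma^j$. Its two
coordinates are at distance at least $3K$, so no third coordinate forms a short
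pair with both. Every coordinate consequently lies in one of
$I_{j1},\dots,I_{jK}$. Two points of the same interval never form a pair in
$G$. After a permutation, we thus have $x_k\in I_{jk}$ for every $k$, and
$(x_k,x_l)=(\gamma^j_k(t_{kl}),\gamma^j_l(t_{kl}))$ for all $k\ne l$. If some
$\gamma_k^j$ is nonconstant, it is injective, so $t_{kl}$ does not depend on
$l$ and $\bs x\in\gamma^j([0,1])$. If all $\gamma^j_k$ are constant, the same
conclusion is immediate. This proves~\eqref{eq:clique}.

\medskip
\noindent\emph{Step 3: a convex pair interaction.}
Give each segment $e$ a label $\ell_e$, equal to $0$ if $e$ is short and to
$b_j/\binom K2$ if $e$ comes from $\gamma^j$. Since the segments are disjoint
and compact, we can compute $H_0\in\N$ such that
\[
\ell(z)=\min_e\{\ell_e+H_0\,d(z,e)\}
\]
equals $\ell_e$ on each $e$. Then $\sum_{k<l}\ell(x_k,x_l)=b_j\ge c_0(\bs x)$
on $\Gamma_j$. By~\eqref{eq:clique} and Lemma~\ref{lem:compare}, we can compute
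$H$ such that
\begin{equation}\label{eq:H}
c_0(\bs x)\le\sum_{k<l}\bigl[\ell(x_k,x_l)+H\,d((x_k,x_l),G)\bigr].
\end{equation}

Divide $[0,R]$ into a family $\mathcal I$ of equal closed intervals, so short
that each square $Z=I\times I'$ meets at most one segment. Let $e(Z)$ be this
segment, or an arbitrary segment if $Z$ meets none, and put
\[
w_Z=\ell_{e(Z)}+(H_0+H)\,d(\cdot,e(Z)).
\]
This function is convex and satisfies $w_Z\ge\ell+H\,d(\cdot,G)$. It equals
$\ell_e$ on $e\cap Z$ for every $e$. Lemma~\ref{lem:compare}, applied on each
segment, gives $M\in\N$ such that $w_Z-M\,d(\cdot,Z)\le\ell_e$ on $e$, for all
$Z$ and $e$. Hence $w_1=\max_Z\{w_Z-M\,d(\cdot,Z)\}$ satisfies
\begin{equation}\label{eq:w1}
w_1\ge\ell+H\,d(\cdot,G)\ \text{ on }[0,R]^2,\qquad
w_1\le\ell_e\ \text{ on each }e.
\end{equation}
Let $\chi(x)=M\sum_{I\in\mathcal I}d(x,I)$. Since
$d((x,y),I\times I')=d(x,I)+d(y,I')$,
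\[
w_1(x,y)+\chi(x)+\chi(y)=\max_{Z=I\times I'}
\Bigl\{w_Z(x,y)+M\sum_{I''\ne I}d(x,I'')+M\sum_{I''\ne I'}d(y,I'')\Bigr\}.
\]
The right-hand side is a maximum of finitely many rational affine functions.
The labels are symmetric, so this property and~\eqref{eq:w1} persist when we
replace $w_1(x,y)$ by $\max\{w_1(x,y),w_1(y,x)\}$. We make this replacement and
subtract $\chi(0)$ from $\chi$.

Set $w(x,y)=w_1(x,y)+\chi(x)+\chi(y)$. The cost $c$ in~\eqref{eq:class} then
belongs to $\PK$, and
\[
c(\bs x)=c_1(\bs x)+\sum_k\Psi(x_k),\qquad
c_1(\bs x)=\sum_{k<l}w_1(x_k,x_l),\qquad\Psi=(K-1)\chi.
\]
By~\eqref{eq:H} and~\eqref{eq:w1},
\begin{equation}\label{eq:c1}
c_1\ge c_0,\qquad c_1\le b_j\ \text{ on }\Gamma_j\quad(j\ge0).
\end{equation}
Define $\Phi_k(u)=\Psi+F_u$ for every $k$. Subtracting $\Psi$ from each
component maps $\Nc$ onto $\mathcal N_{c_1}$ and preserves gaps. We may
therefore work with $c_1$ and $F_u$.

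\medskip
\noindent\emph{Step 4: proof of \textup{(i)} and \textup{(ii)}.}
Assertion (ii) follows from~\eqref{eq:envelope} and~\eqref{eq:c1}. If $z$ is
uniform on $[0,R]$, the law of $(z,z+1,\dots,z+K-1)$ modulo $R$ is a coupling
concentrated on $\Gamma_0$. The transport value for $c_1$ is thus at most $0$.
Every $F_u$ has mean zero, and an $L$-Lipschitz solution gives a feasible
family, so this value equals $0$. The other assertions in (i) follow from the
formula for $\Phi$.

\medskip
\noindent\emph{Step 5: proof of \textup{(iii)}.}
Let $\bs f\in\mathcal N_{c_1}$ have gap at most $\varepsilon$. Write $\approx$
and $\lesssim$ for equality and inequality up to an additive error
$C\sqrt\varepsilon$. Let $(\pi_1,\dots,\pi_K)$ be an ordering of
$0,\dots,K-1$. The function
\[
z\longmapsto-\sum_kf_k(z+\pi_k\bmod R)
\]
is nonnegative by~\eqref{eq:c1}, has mean at most $\varepsilon$, and is
$C$-Lipschitz between consecutive integers. It is therefore at most
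$C\sqrt\varepsilon$ at noninteger points. By continuity of $\bs f$,
\begin{equation}\label{eq:contact}
\sum_kf_k(z+\pi_k)\approx0\qquad(0\le z\le R-K+1).
\end{equation}
Compare~\eqref{eq:contact} at $z$ and at $z+1$, keeping all arguments other
than the $k$th at the positions $z+1,\dots,z+K-1$. This gives
$f_k(z+K)\approx f_k(z)$ for $0\le z\le R-K$. We may consequently undo the
shifts of Step~1. By~\eqref{eq:c1}, we obtain
$\sum_kf_k(\gamma_k(t))\lesssim b$ for each unshifted
condition~\eqref{eq:segment}, and for every permutation of its coordinates.

Summing~\eqref{eq:contact} at $z=0$ over the $K$ cyclic orderings gives
$\sum_{i=0}^{K-1}\sum_kf_k(i)\approx0$. Each inner sum is $\lesssim0$
by~\eqref{eq:a}, so each is $\approx0$. The normalization now yields
$f_k(0)\approx0$ for all $k$. Conditions~\eqref{eq:b} and~\eqref{eq:c} become
\[
f_k(t)+f_l(1+t)\lesssim0\quad(k\ne l),\qquad
f_k(i+t)\lesssim0\quad(2\le i\le K-1).
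\]
At $z=t\in[0,1]$, the sum in~\eqref{eq:contact} splits into expressions of
these two kinds, and every such expression occurs for some ordering. Hence they
are all $\approx0$. Since $K\ge3$, for each $k$ we can choose
$l\notin\{1,k\}$ and obtain
\[
f_k(t)\approx-f_l(1+t)\approx f_1(t).
\]
Also $f_1(1)\approx-f_2(0)\approx0$. The function $u(t)=f_1(t)-tf_1(1)$ belongs
to $\mathcal C_0$, and $f_k\approx F_u$ on $[0,K]$, hence on $[0,R]$. It
follows that $u$ is a $C\sqrt\varepsilon$-solution.
\end{proof}

\section{Encoding infinitely many linear constraints}\label{sec:encoding}

Let $P^0,\dots,P^m$ be pairs of integer polynomials in $d\ge1$ variables. For
$s\in[-1,1]^m$, put $P_s=P^0+\sum_{j=1}^ms_jP^j$. Inequalities between pairs
are understood componentwise. With $|n|=n_1+\dots+n_d$, define, for real
$N\ge0$,
\[
D_N=\{s\in[-1,1]^m:P_s(n)\ge0\text{ for all }n\in\N^d,\ |n|\le N\},\qquad
D=\bigcap_ND_N.
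\]
We now realize $D$ as an optimizer set, in such a way that the sets $D_N$
describe the nearly optimal families.

\begin{theorem}[Polynomial constraints on optimal potentials]\label{thm:encode}
Suppose that $D\ne\varnothing$. From $P^0,\dots,P^m$ one can compute a cost
$c\in\PK$ for which there are an integer $q\ge2$ and an affine map
$s\mapsto\bs f^s$ on $[-1,1]^m$ with the following properties.
\begin{enumerate}
\item Each $\bs f^s$ is $C$-Lipschitz and
$J_{\bs\lambda}(\bs f^s)=\MOT_c(\bs\lambda)$. We have $f_k^s(0)=0$ and
$f_1^s(z_j)=s_j+a_j$ for fixed rationals $z_j,a_j$. In particular,
$|s-s'|_\infty\le\|\bs f^s-\bs f^{s'}\|\le C|s-s'|_\infty$.
\item If $s\in D_N$, then $\bs f^s$ is feasible for $c+C2^{-N}$.
\item If $\bs f\in\Nc$ and $\gap(\bs f)\le\varepsilon\le1$, there is
$s\in[-1,1]^m$ such that
\[
\|\bs f-\bs f^s\|\le C\sqrt\varepsilon,\qquad
P_s(n)\ge-Cq^{|n|}\sqrt\varepsilon\quad\text{for all }n\in\N^d.
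\]
\item $\Sc=\{\bs f^s:s\in D\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mathcal V$ be the space of pairs of real polynomials in $d$ variables
whose degrees do not exceed the largest degree in $P^0,\dots,P^m$. Equip it
with the maximum norm of the coefficients. The operator $\tau_i$ that adds $1$
to the $i$th variable acts on $\mathcal V$ by an integer matrix. Choose an
integer $q\ge2(d+1)\max_i\|\tau_i\|$, and set
\[
\varphi_i(t)=\frac{i+t}{d+1}\quad(0\le i\le d),\qquad
\Lambda(t)=\min\{2t,2-2t\}.
\]

\noindent\emph{Step 1: the system.}
The unknowns are $T_0,\dots,T_m\in\mathcal C_0$ and the coefficients, also in
$\mathcal C_0$, of a function $U:[0,1]\to\mathcal V$. For all $t\in[0,1]$,
require
\begin{gather}
T_j(\tfrac t2)=2T_j(\tfrac t4),\qquad
T_j(\tfrac t2)+T_j(\tfrac{1-t}2)=T_j(\tfrac12),\qquad
T_j(t)=T_j(1-t),\label{eq:tent}\\
T_0(\tfrac12)=1,\qquad-1\le T_j(\tfrac12)\le1,\label{eq:height}\\
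U(\varphi_0(t))=\sum_{j=0}^mT_j(t)P^j,\qquad
q\,U(\varphi_i(t))=\tau_iU(t)\quad(1\le i\le d),\label{eq:refine}\\
U(t)(0)\ge0.\label{eq:positive}
\end{gather}
Here $U(t)(0)$ is the pair of constant coefficients. Only~\eqref{eq:refine} is
not already in three-term form. Its coefficients are integers. After repeating
terms, each of its scalar equations reads $v_1+\dots+v_h=0$, where each $v_i$
is, up to sign, an unknown composed with an affine map. We replace it by
$y_1=v_1$, $y_i=y_{i-1}+v_i$ and $y_h=0$, with new unknowns
$y_i\in\mathcal C_0$.

\medskip
\noindent\emph{Step 2: a candidate solution for each $s$.}
Put $s_0=1$ and $T_j=s_j\Lambda$. On continuous $\mathcal V$-valued functions
that vanish at both endpoints, define $\mathcal T_s$ by
\[
(\mathcal T_sU)(\varphi_0(t))=\Lambda(t)P_s,\qquad
(\mathcal T_sU)(\varphi_i(t))=q^{-1}\tau_iU(t)\quad(1\le i\le d).
\]
The pieces agree because they vanish at their endpoints. The map $\mathcal T_s$
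is a contraction with ratio at most $1/2$. It preserves the closed set of
functions with Lipschitz constant at most $2(d+1)\sum_j\|P^j\|$. Its unique
fixed point $U_s$ belongs to this set and depends affinely on $s$. Since $U_s$
vanishes at the multiples of $1/(d+1)$, the associated partial sums $y_i$
belong to $\mathcal C_0$. We obtain a tuple $\bs u^s$, affine in $s$, that
satisfies every condition except possibly~\eqref{eq:positive}. It is
$L$-Lipschitz for a computable $L$ independent of $s$.

Let $i_1,\dots,i_k\in\{1,\dots,d\}$, and let $n_i$ count the occurrences of
$i$, so that $|n|=k$. Iterating~\eqref{eq:refine} gives
\begin{equation}\label{eq:peaks}
U_s\bigl(\varphi_{i_1}\circ\dots\circ\varphi_{i_k}\circ\varphi_0(t)\bigr)(0)
=q^{-|n|}\Lambda(t)P_s(n).
\end{equation}
Every point of $[0,1]$ either has the form in~\eqref{eq:peaks} with $k\le N$,
or lies in the image of a composition of $\lfloor N\rfloor+1$ maps $\varphi_i$
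with $i\ge1$. At a point of the second kind, $\|U_s\|\le L2^{-N}$. Thus
$\bs u^s$ is an $L2^{-N}$-solution when $s\in D_N$, and a solution when
$s\in D$.

\medskip
\noindent\emph{Step 3: approximate solutions are close to candidates.}
Let $\bs u$ be an $\eta$-solution. The function
$\rho=T_j-T_j(\frac12)\Lambda$ satisfies~\eqref{eq:tent} up to $\eta$ and
vanishes at $1/2$. Put $M=\max_{[0,1/2]}|\rho|$. The first equation gives
$|\rho|\le(M+\eta)/2$ on $[0,1/4]$. The second then gives
$|\rho|\le(M+3\eta)/2$ on $[1/4,1/2]$. Hence $M\le3\eta$, and the third
equation gives $\|\rho\|_\infty\le4\eta$.

For $j\ge1$, let $s_j$ be the point of $[-1,1]$ nearest to $T_j(1/2)$.
By~\eqref{eq:height}, $\|T_j-s_j\Lambda\|_\infty\le5\eta$ for $0\le j\le m$.
The equations~\eqref{eq:refine} hold up to $C\eta$, so
$\|U-\mathcal T_sU\|_\infty\le C\eta$. By contraction,
$\|U-U_s\|_\infty\le C\eta$. The same estimate follows for the partial sums,
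and therefore $\|\bs u-\bs u^s\|\le C\eta$. Finally, \eqref{eq:positive}
and~\eqref{eq:peaks} at $t=1/2$ give $P_s(n)\ge-Cq^{|n|}\eta$.

\medskip
\noindent\emph{Conclusion.}
Apply Theorem~\ref{thm:realize} and put $\bs f^s=\Phi(\bs u^s)$. Steps~2 and~3
give (i)--(iii). For $s\in D$, the family $\bs f^s$ is feasible, so it belongs
to $\Sc$ by~\eqref{eq:S}. The reverse inclusion is (iii) with $\varepsilon=0$.
\end{proof}

\section{Rates of stability of normalized optimizers}\label{sec:rates}

\subsection{Transfer of rates}

Let $A,B$ be integer polynomials with $A\ge0$ and $B\ge1$ on $\N^d$. Take $m=1$
and $P_s=(A-sB,A+sB)$. Then $D_N=[-\beta_N,\beta_N]$ and $D=[-\beta,\beta]$,
where
\[
\beta_N=\min\Bigl\{1,\min_{|n|\le N}\frac{A(n)}{B(n)}\Bigr\},\qquad
\beta=\lim_{N\to\infty}\beta_N.
\]
We call the cost given by Theorem~\ref{thm:encode} the \emph{cost of $(A,B)$}.
Its stability is governed by $\delta(N)=\beta_N-\beta$.

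\begin{proposition}[Upper and lower bounds]\label{prop:transfer}
For the cost $c$ of $(A,B)$, there are a direction $\psi$ and a constant
$\theta>0$ such that the following statements hold.
\begin{enumerate}
\item For all $\bs f\in\Nc$ and $N\ge0$,
\[
\dist(\bs f,\Sc)\le C\delta(N)+Cq^N\sqrt{\gap(\bs f)}.
\]
\item For $0<t\le1$,
\[
m_c(\bs\mu^t)\ge\theta\,\delta\bigl(3\log(1/t)\bigr)-Ct,\qquad
\dist\bigl(\bs f^{-\beta},\Sc(\bs\mu^t)\bigr)\ge2\theta\beta.
\]
\item With probability tending to one,
$m_c(\widehat{\bs\mu}^n)\ge\delta(3\log n)-n^{-1/9}$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{(i) Nearly optimal families.}
Since $\Nc$ is bounded, we may assume that $\varepsilon=\gap(\bs f)\le1$. As
$B\ge1$, the parameter in Theorem~\ref{thm:encode}(iii) satisfies
$|s|\le\beta_N+Cq^N\sqrt\varepsilon$. Compare $\bs f^s$ with $\bs f^{s'}$,
where $s'$ is the nearest point of $[-\beta,\beta]$.

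\medskip
\noindent\emph{(ii) Polynomial densities.}
For marginals $\bs\nu$, write $\Delta=J_{\bs\nu}-J_{\bs\lambda}$. Let
$\bs g\in\Sc(\bs\nu)$. Lowering one component of $\bs f^{\pm\beta_N}$ by
$C2^{-N}$ gives a feasible competitor to $\bs g$. Since
$J_{\bs\lambda}(\bs g)\le\MOT_c(\bs\lambda)
=J_{\bs\lambda}(\bs f^{\pm\beta_N})$, we obtain
\begin{equation}\label{eq:test}
\Delta(\bs g)\ge\Delta(\bs f^{\pm\beta_N})-C2^{-N}.
\end{equation}
The function $v=f_1^1-f_1^0$ is nonconstant, because $v(0)=0$ and $v(z_1)=1$.
By density of polynomials, some direction $\psi(x)=\pm(x^k-\frac1{k+1})$
satisfies $\theta:=\int\psi v\,d\lambda>0$. Put
$\ell(\bs f)=\int\psi f_1\,d\lambda$. This functional has norm at most one, and
$\ell(\bs f^s)=\ell(\bs f^0)+\theta s$. For $\bs\nu=\bs\mu^t$ we have
$\Delta=t\ell$, so~\eqref{eq:test} gives
\[
\ell(\bs g)\ge\ell(\bs f^\beta)+\theta\delta(N)-C2^{-N}/t.
\]
On $\Sc$ we have $\ell\le\ell(\bs f^\beta)$. Taking $N=3\log(1/t)$, for which
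$2^{-N}\le t^2$, proves the first inequality. Letting $N\to\infty$ gives
$\ell(\bs g)-\ell(\bs f^{-\beta})\ge2\theta\beta$, which proves the second.

\medskip
\noindent\emph{(iii) Empirical marginals.}
Take $\bs\nu=\widehat{\bs\mu}^n$ and put $\alpha_k(x)=\nu_k([0,x])-x$. Let
$\bar\alpha_k$ be its piecewise affine interpolant on the grid of mesh $1/M$,
where $M=\lceil n^{1/4}\rceil$. For Lipschitz $h$, integration by parts gives,
almost surely,
\begin{equation}\label{eq:parts}
\Bigl|\int h\,d(\nu_k-\lambda)\Bigr|=\Bigl|\int h'\alpha_k\,d\lambda\Bigr|
\le\operatorname{Lip}(h)\|\alpha_k-\bar\alpha_k\|_{L^1}
+\|h\|_\infty\|\bar\alpha_k'\|_{L^1}.
\end{equation}
A function bounded by one and supported in a grid interval has variance at
most $1/M$ under $\lambda$. Consequently,
\[
\mathbb E\|\alpha_k-\bar\alpha_k\|_{L^1}\le(nM)^{-1/2},\qquad
\mathbb E\|\bar\alpha_k'\|_{L^1}\le(M/n)^{1/2}.
\]
Also $\mathbb EW_1(\nu_k,\lambda)=\mathbb E\|\alpha_k\|_{L^1}\le n^{-1/2}$.

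The following bounds in probability are uniform over $\bs g\in\Sc(\bs\nu)$. By
(F2), $\gap(\bs g)=O_{\mathbb P}(n^{-1/2})$. Theorem~\ref{thm:encode}(iii)
provides $s$ with $\|\bs g-\bs f^s\|=O_{\mathbb P}(n^{-1/4})$. This difference
is $C$-Lipschitz, so~\eqref{eq:parts} yields
$\Delta(\bs g-\bs f^s)=O_{\mathbb P}(n^{-5/8})$.

Put $\zeta_n=\Delta(\bs f^1-\bs f^0)$ and $N=3\log n$. Using the sign of
$\zeta_n$ in~\eqref{eq:test}, we obtain
\[
s\zeta_n\ge\beta_N|\zeta_n|-O_{\mathbb P}(n^{-5/8}).
\]
Since $v$ is nonconstant, $\sqrt n\,\zeta_n$ converges in law to a
nondegenerate Gaussian variable. Hence
$|s|\ge\beta_N-O_{\mathbb P}(n^{-1/8})$, and
\[
\dist(\bs g,\Sc)\ge|s|-\beta-\|\bs g-\bs f^s\|
\ge\delta(N)-O_{\mathbb P}(n^{-1/8}).\qedhere
\]
\end{proof}

\subsection{Rates slower than every effective modulus}

Say that $c$ is \emph{slower than $\omega$ in the direction $\psi$} if
\begin{equation}\label{eq:slow}
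m_c(\bs\mu^t)\ge\omega(t)\ \text{ for all small }t>0,\qquad
\mathbb P\bigl(m_c(\widehat{\bs\mu}^n)\ge\omega(1/n)\bigr)\longrightarrow1.
\end{equation}
The next two lemmas reduce this property to the choice of a slowly converging
rational sequence.

\begin{lemma}[Prescribing the approximation]\label{lem:mrdp}
Let $(r_k)_{k\in\N}$ be a computable nonincreasing sequence of rationals in
$[0,1]$, with limit $r$. There is a pair $(A,B)$ such that $\beta=r$ and
$\delta(N)\ge r_{\lfloor N\rfloor}-r$. If $(r_k)$ is eventually constant, then
$\delta(N)=0$ for large $N$. If the sequence depends computably on an integer
parameter, so does $(A,B)$.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:mrdp}, there is an integer polynomial $Q$ such that
$r_k=i/(j+1)$ if and only if $Q(k,i,j,y)=0$ for some tuple $y$ of natural
numbers. For $n=(k,i,j,y)$, put
\[
A(n)=i+(j+1)Q(n)^2,\qquad B(n)=j+1.
\]
The ratio $A/B$ equals $r_k$ at a zero of $Q$ and is at least one elsewhere.
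Every $r_k$ occurs, and $k\le|n|$. This proves the assertions about $\beta$ and
$\delta$. A parameter is treated as one more variable of $Q$, whose value is
then substituted.
\end{proof}

\begin{lemma}[From moduli to sequences]\label{lem:sequence}
For each effective modulus $\omega$, there is a computable nonincreasing
sequence of rationals $a_k\in[0,1]$, tending to zero, with the following
property. If $\delta(N)\ge\kappa a_{\lfloor N\rfloor}$ for some $\kappa>0$ and
all large $N$, then the cost of $(A,B)$ is slower than $\omega$ in the
direction given by Proposition~\ref{prop:transfer}.
\end{lemma}

\begin{proof}
The modulus $\bar\omega(t)=\omega(t)+t^{1/9}$ is effective. Compute integers
$0=k_0<k_1<\cdots$ such that $\bar\omega(e^{-k_j/3})\le4^{-j}$ for $j\ge1$, and
put $a_k=2^{-j}$ for $k_j\le k<k_{j+1}$. The hypothesis gives
$\delta(3\log(1/t))\ge\kappa\sqrt{\bar\omega(t)}$ for small $t$. This
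eventually exceeds every fixed multiple of $\bar\omega(t)$, so
Proposition~\ref{prop:transfer}(ii) and (iii) imply~\eqref{eq:slow}.
\end{proof}

\begin{theorem}[Upper stability without a computable rate]\label{thm:main}
For every $K\ge3$, there are a cost $c\in\PK$ and a direction $\psi$ such
that~\eqref{eq:slow} holds for every effective modulus $\omega$. In particular,
no effective modulus bounds $E_c$, and none satisfies
$\dist(\bs f,\Sc)\le\omega(\gap(\bs f))$ for all $\bs f\in\Nc$ with
$0<\gap(\bs f)\le1$.
\end{theorem}

\begin{proof}
We use a variant of Specker's sequence~\cite{Specker}. Effectively enumerate
the partial computable functions $\xi_e:\N\to\mathbb Q\cap[0,1]$, $e\ge1$. Let
$r_{e,k}$ be the minimum of $1$ and of those values $\xi_e(i)$, $i\le k$, that
are computed within $k$ steps. Put
\[
r_k=2^{-k}+\sum_{e=1}^k2^{-e}r_{e,k}.
\]
This is a computable nonincreasing sequence in $[0,1]$, with limit
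$r=\sum_e2^{-e}\lim_kr_{e,k}$. Let $c$ be the cost of the pair supplied by
Lemma~\ref{lem:mrdp}, and take $\psi$ from Proposition~\ref{prop:transfer}.

Given $\omega$, the sequence $(a_k)$ in Lemma~\ref{lem:sequence} equals $\xi_e$
for some $e$. Then $r_{e,k}\ge a_k$ and $r_{e,k}\to0$. Hence
$r_k-r\ge2^{-e}a_k$ for $k\ge e$, and Lemma~\ref{lem:sequence}
gives~\eqref{eq:slow}.

If $E_c$ were bounded by an effective modulus, then $E_c(t)+t$ would be
effective. This contradicts~\eqref{eq:slow}, since
$m_c(\bs\mu^t)\le E_c(t)$. By (F3), an effective bound in terms of the gap
would give an effective bound for $E_c$.
\end{proof}

\subsection{Unique optimizers}

The following discretization, proved in Appendix~\ref{sec:appendix}, shows that
Theorem~\ref{thm:main} requires nonuniqueness.

\begin{lemma}[Outer approximation]\label{lem:outer}
Let $c\in\PK$, with an integer coordinatewise Lipschitz constant $L_c$. One can
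compute rational polytopes $\mathcal K_n$ of families that are affine between
consecutive multiples of $1/n$, such that $\exc(\mathcal K_n,\Sc)\to0$ and
\[
\dist(\bs f,\mathcal K_n)\le L_c/n
\qquad\text{whenever }\bs f\in\Nc\text{ and }\gap(\bs f)\le1/n.
\]
\end{lemma}

\begin{theorem}[Rates under uniqueness]\label{thm:unique}
Let $K\ge3$.
\begin{enumerate}
\item If $c\in\PK$ and $\Sc$ is a singleton, then $E_c$ is an effective modulus.
\item For every effective modulus $\omega$, some $c\in\PK$ with a singleton
$\Sc$ is slower than $\omega$ in some direction.
\item There are $c\in\PK$ with a singleton $\Sc$, a direction $\psi$ and a
constant $C$ such that, for small $t$,
\[
\frac1{C\log(1/t)}\le m_c(\bs\mu^t)\le E_c(t)\le\frac C{\log(1/t)}.
\]
With probability tending to one, every $\bs g\in\Sc(\widehat{\bs\mu}^n)$
satisfies $(C\log n)^{-1}\le\dist(\bs g,\Sc)\le C/\log n$.
\end{enumerate}
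\end{theorem}

\begin{proof}
(i) The diameters of the polytopes $\mathcal K_n$ are computable and tend to
zero. Given $j$, search for $n$ with
$\operatorname{diam}\mathcal K_n+2L_c/n\le2^{-j-1}$. Every member of $\Nc$ with
gap at most $1/n$ is then within $2^{-j-1}$ of the optimizer. By (F3),
$E_c(t)\le2^{-j}$ whenever $C_0t\le\min\{1/n,2^{-j-1}\}$.

(ii) Apply Lemma~\ref{lem:mrdp} to the sequence $r_k=a_k$ of
Lemma~\ref{lem:sequence}. Then $\beta=0$ and
$\delta(N)\ge a_{\lfloor N\rfloor}$.

(iii) Take $d=1$, $A(n)=1$ and $B(n)=n+1$. Then $\beta=0$ and
$\delta(N)=1/(\lfloor N\rfloor+1)$. The lower bounds follow from
Proposition~\ref{prop:transfer}(ii) and (iii). For the upper bound, combine
(F3) with Proposition~\ref{prop:transfer}(i) at $N=\log(1/t)/(4\log q)$. This
gives $E_c(t)\le C\delta(N)+Ct^{1/4}$. Finally,
$\sum_kW_1(\widehat\mu^n_k,\lambda)\le n^{-1/3}$ with probability tending to
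one.
\end{proof}

\section{Undecidability and universality}\label{sec:logic}

\subsection{Limits of growth and lower-stability criteria}

A cost in $\PK$ is given to an algorithm by the coefficients
in~\eqref{eq:class}.

\begin{theorem}[Three undecidable properties]\label{thm:undecidable}
Fix $K\ge3$ and Lebesgue reference marginals. Consider any one of the following
properties: power growth, uniqueness of the normalized optimizer, and lower
stability. Neither the set of costs in $\PK$ that have this property nor its
complement is c.e.
\end{theorem}

\begin{proof}
Let $\mathcal W_e$ be the set of inputs on which the $e$th Turing machine
halts. Let $h(e,k)$ count the inputs $i<k$ on which it halts within $k$ steps.
Apply Lemma~\ref{lem:mrdp} to $r_k=1/(1+h(e,k))$, and let $c_e$ be the
resulting cost. The map $e\mapsto c_e$ is computable.

If $\mathcal W_e$ is finite, then $\beta>0$ and $\delta(N)=0$ for some $N$. The
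optimizer is not unique. Proposition~\ref{prop:transfer}(i) gives power growth
with $p=2$, and Proposition~\ref{prop:transfer}(ii) rules out lower stability.

If $\mathcal W_e$ is infinite, then $\beta=0$. The optimizer is unique, so
upper stability implies lower stability. Since $\delta(N)\ge1/(N+1)$,
Proposition~\ref{prop:transfer}(ii) gives $E_{c_e}(t)\ge1/(C\log(1/t))$ for
small $t$. This rules out power growth.

Each property of $c_e$ is thus equivalent either to finiteness or to
infiniteness of $\mathcal W_e$. Theorem~\ref{thm:fin} completes the proof.
\end{proof}

Concave polyhedral costs behave differently, because their conjugate families
depend on finitely many parameters. The next result, proved in
Appendix~\ref{sec:appendix}, covers every cost obtained by replacing the
maximum in~\eqref{eq:class} by a minimum.

\begin{proposition}[Concave polyhedral costs]\label{prop:concave}
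If $c$ is a minimum of finitely many affine functions on $[0,1]^K$, then it has
power growth at $\bs\lambda$ with $p=2$.
\end{proposition}

\subsection{Which convex sets are optimizer sets}

We call a compact convex subset of $\R^m$ \emph{effectively closed} if it is
the intersection of a c.e.\ family of closed rational half-spaces. Examples are
Euclidean unit balls and the intervals $[-r,r]$ with $r$ as in
Lemma~\ref{lem:mrdp}.

\begin{theorem}[Universality]\label{thm:universal}
Let $K\ge3$, and let $D\subset\R^m$ be nonempty, compact and convex. The
following are equivalent.
\begin{enumerate}
\item The set $D$ is effectively closed.
\item There are $c\in\PK$ and rational points $z_1,\dots,z_m\in[0,1]$ such that
$\bs f\mapsto(f_1(z_1),\dots,f_1(z_m))$ is a bijection from $\Sc$ onto a
rational translate of $D$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i). Multiplying a cost by a positive integer multiplies its optimizers
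by that integer, so we may suppose that $D\subset[-1,1]^m$. Write $D$ as the
intersection of the half-spaces $a_0+\sum_ja_js_j\ge0$, where $a$ ranges over a
c.e.\ set $\mathcal W\subset\mathbb Z^{m+1}$. By Theorem~\ref{thm:mrdp}, there
is an integer polynomial $Q$ such that, for $n^\pm\in\N^{m+1}$, we have
$n^+-n^-\in\mathcal W$ if and only if $Q(n^+,n^-,y)=0$ for some tuple $y$ of
natural numbers. For $n=(n^+,n^-,y)$ and $s_0=1$, let both components of
$P_s(n)$ equal
\[
\sum_{j=0}^m(n_j^+-n_j^-)s_j+Q(n)^2\sum_{j=0}^m(n_j^++n_j^-).
\]
If $Q(n)\ne0$, this expression is nonnegative on $[-1,1]^m$. The zeros of $Q$
give exactly the half-spaces defining $D$. Theorem~\ref{thm:encode}(i) and (iv)
now prove (ii).

Assume (ii), and let $D'$ be the image of $\Sc$. For $\xi\in\mathbb Q^m$, the
rational numbers
\[
M_n(\xi)=\max_{\bs h\in\mathcal K_n}\sum_j\xi_jh_1(z_j)+\frac{L_c|\xi|_1}n
\]
are computable. By Lemma~\ref{lem:outer}, they are at least
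$\max_{s\in D'}\xi\cdot s$ and converge to this value. Thus $D'$ is the
intersection of the half-spaces $\xi\cdot s\le M_n(\xi)$, $\xi\ne0$, which
proves (i).
\end{proof}

\section{Related works}\label{sec:related}

\paragraph{Stability and instability of potentials.}
The class $\Nc$, upper stability and the power-growth condition are taken
from~\cite{CAB}. For two marginals and the quadratic cost, Delalande and
M\'erigot~\cite{DM} prove H\"older stability of potentials for regular sources.
Han and Zhu~\cite{HZ} obtain stability estimates for multimarginal maps with a
barycentric cost. The closest negative result we know is due to Letrouit and
M\'erigot~\cite[Theorem~1.9]{LM}: H\"older stability of potentials can fail for
a uniform source on a domain with infinitely many rooms and passages. There
the small scales are built into the domain. Here the domain is an interval, and
the dual problem generates the small scales from finitely many rational
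numbers. We know of no earlier transport problem with finite polyhedral data
that has no computable stability rate.

\paragraph{Uniqueness and the shape of optimizer sets.}
For two marginals and a $C^1$ cost, Ford~\cite{Ford} proves uniqueness when one
support is rectifiably connected and the other is bounded, under an
integrability condition. He also describes two-marginal optimizer sets by
bounds on differences of two values of a potential.
Theorem~\ref{thm:universal} shows that three marginals allow arbitrary
enumerable linear constraints. It is a continuous, dual counterpart of the
universality of three-way transportation polytopes proved by De~Loera and
Onn~\cite{DO}. Hochman and Meyerovitch~\cite{HM} give a characterization in the
same spirit for entropies of multidimensional shifts of finite type.

\paragraph{Computability in optimization.}
Lee, Boche and Kutyniok~\cite{LBK} show that maximizers in the dual formula for
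$W_1$ cannot be computed from the densities. Their obstruction is a
discontinuity with respect to real input, whereas Theorem~\ref{thm:main}
concerns one rational instance. For data specified by arbitrary programs,
noncomputable moduli of regularity and effectively closed convex solution sets
are known in fixed point theory~\cite{KLN,Neumann}.
Theorem~\ref{thm:unique}(i) is an instance of the familiar principle that
uniqueness and effective compactness give a computable modulus; compare
Kohlenbach~\cite{Kohlenbach}. Neufeld and Xiang~\cite{NX} compute solutions of
continuous MOT problems with certified objective gaps. By
Theorem~\ref{thm:main}, no effective modulus converts such a gap into a
distance from the optimal potentials in general.

\paragraph{Sources of the construction.}
Equations such as~\eqref{eq:refine} belong to the theory of two-scale
equations developed by de~Rham~\cite{deRham} and Daubechies and
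Lagarias~\cite{DL}. Evaluating polynomials by matrix products, in order to
apply Hilbert's tenth problem, is a standard device for weighted
automata~\cite{SS}. Lemma~\ref{lem:compare} is an elementary error bound of
Hoffman type~\cite{Hoffman}. The finite-dimensional reduction in
Proposition~\ref{prop:concave} follows an idea of Meilijson and
N\'adas~\cite{MN}. The new steps are the realization of functional inequalities
by convex pairwise costs with uniform marginals, and the transfer of
approximation rates to perturbed and empirical potentials.

\section{Conclusion}\label{sec:conclusion}

With three or more uniform marginals on an interval, a convex polyhedral pair
interaction can have upper stable potentials with no computable rate.
Uniqueness guarantees a computable rate, but this rate can be arbitrarily slow.
No criterion verified by finite computation recognizes all instances of power
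growth or of lower stability in this class.

Our costs are nondifferentiable, and we have not tried to minimize their number
of affine pieces. The results make no claim about smooth costs. The
construction also uses $K\ge3$, both to impose three-term inequalities and to
identify the potentials with one another. We do not know whether every rational
convex polyhedral cost on $[0,1]^2$ has power growth at Lebesgue marginals.

\appendix
\section{Appendix}\label{sec:appendix}

\subsection{Auxiliary proofs}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Cut the domain by finitely many rational hyperplanes into polytopes on which
$g$ and $h$ are affine. These hyperplanes can be computed from the expressions
for $g$ and $h$. Choose $H\in\N$ with $H\ge g(v)/h(v)$ at every vertex $v$
where $h(v)>0$. Then $g\le Hh$ at all vertices, and hence on each polytope.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:outer}]
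Let $\bs\lambda_n$ consist of $K$ copies of the uniform measure on
$\{1/n,\dots,1\}$, which is within $1/n$ of $\lambda$ in $W_1$. The value
$V_n=\MOT_c(\bs\lambda_n)$ is given by a rational linear program, and
$|V_n-\MOT_c(\bs\lambda)|\le KL_c/n$.

Let $\mathcal K_n$ consist of the $L_c$-Lipschitz families $\bs h$ that are
affine between consecutive multiples of $1/n$, satisfy the dual constraint on
$\{0,1/n,\dots,1\}^K$, and obey
\[
h_k(0)=0\quad(k<K),\qquad J_{\bs\lambda_n}(\bs h)\ge V_n-\frac{2KL_c+1}n.
\]
These are finitely many rational linear conditions on the grid values. The sets
$\mathcal K_n$ are bounded uniformly in $n$: normalization controls the first
$K-1$ components, the dual constraint bounds $h_K$ above, and the objective
bounds it below.

If $\bs f\in\Nc$ has gap at most $1/n$, its interpolant belongs to
$\mathcal K_n$ and is within $L_c/n$ of $\bs f$. By the Arzel\`a--Ascoli
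theorem, every sequence $\bs h^n\in\mathcal K_n$ is relatively compact. Its
cluster points are continuous, feasible and normalized, and have zero gap. They
belong to $\Sc$ by~\eqref{eq:S}, so $\exc(\mathcal K_n,\Sc)\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:concave}]
Write $c(\bs x)=\min_j(b_j+\sum_ka_{jk}x_k)$. Let $Y$ be the affine space of
arrays $y=(y_{jk})$ with $\sum_ky_{jk}=b_j$ for every $j$. For $y\in Y$, the
family
\[
h_k^y(x)=\min_j(a_{jk}x+y_{jk})
\]
is continuous and feasible. Given $\bs f\in\Nc$, define $y\in Y$ by
$y_{jk}=\max_x(f_k(x)-a_{jk}x)$ for $k<K$. Feasibility gives
$\bs f\le\bs h^y$, so $\bs f=\bs h^y$ by (F1). These arrays $y$ form a bounded
set.

The function $y\mapsto\gap(\bs h^y)$ is convex on $Y$ and has minimum zero. It
is also piecewise quadratic. Indeed, the crossing points of the lines defining
$h_k^y$ are affine in $y$. Fixing their order relative to one another and to
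$0$ and $1$, and fixing the order of parallel lines, divides $Y$ into finitely
many polyhedra. On each of them the integrals are quadratic in $y$.

Theorem~\ref{thm:li} gives a minimizer $y^*$ with
$|y-y^*|\le C\sqrt{\gap(\bs f)}$. Hence
$\|\bs f-\bs h^{y^*}\|\le C\sqrt{\gap(\bs f)}$. Normalization by constants with
zero sum is a bounded linear operation that fixes $\bs f$. By~\eqref{eq:S}, it
sends $\bs h^{y^*}$ into $\Sc$.
\end{proof}

\subsection{Supporting results}

\begin{theorem}[Davis--Putnam--Robinson--Matiyasevich \cite{Mat}]\label{thm:mrdp}
For every c.e.\ set $\mathcal W\subset\N^k$, there are $l\in\N$ and an integer
polynomial $Q$ in $k+l$ variables such that $a\in\mathcal W$ if and only if
$Q(a,y)=0$ for some $y\in\N^l$.
\end{theorem}

\begin{theorem}[The finiteness problem \cite{Soare}]\label{thm:fin}
The set of Turing machines that halt on only finitely many inputs is
$\Sigma_2^0$-complete. In particular, neither this set nor its complement is
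c.e.
\end{theorem}

\begin{theorem}[Piecewise quadratic error bound \cite{Li}]\label{thm:li}
Let $G:\R^n\to\R$ be convex and attain its minimum. Suppose that $\R^n$ is a
finite union of polyhedra, on each of which $G$ is a polynomial of degree at
most two. On every bounded set, the distance from $y$ to the set of minimizers
is at most a constant multiple of $\sqrt{G(y)-\min G}$.
\end{theorem}

\end{document}
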